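# PROJECTIVE PRE-CONDITIONERS FOR A HOMOGENEOUS CONIC LINEAR SYSTEM FROM FEW RANDOM POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a homogeneous conic system $Ax=0,\ x\in C\setminus\{0\}$ with $m$ independent equations in $n$ variables. We assume that it has an interior solution and that $C$ is a regular cone with a $\vartheta$-logarithmically homogeneous barrier. Belloni and Freund showed that the mean of $O(m)$ independent uniform points of an associated convex body yields a projective pre-conditioner with symmetry $\Omega(1/m)$, width $\Omega(1/(m\vartheta))$, and a bound of $O(\sqrt\vartheta\ln(m\vartheta))$ Newton steps. We improve the sample size, the width, and the step count.

We prove that in any $m$-dimensional convex body, the mean of any number $M$ of independent uniform points has symmetry at least
$$\frac{1}{12m}\cdot\frac{(\delta/m)^{1/M}}{\sqrt{1+\ln(m/\delta)/M}}$$
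with probability at least $1-\delta$. On a simplex this is exact up to a constant and the square root. Thus the worst-case symmetry for fixed $M$ is $m^{-1-1/M+o(1)}$, and $\Theta(\ln(m/\delta))$ points are necessary and sufficient for symmetry $\Omega(1/m)$. If instead $\lceil\ln(6n/\delta)\rceil$ independent uniform points are drawn from a $2m$-dimensional body built from the barrier, then with probability at least $1-\delta$ we obtain symmetry $\Omega(1/m)$, width $\Omega(1/\vartheta)$, and $O(\sqrt{\vartheta\ln(2m)})$ Newton steps. The step counts exclude the cost of drawing the points.

## 1. Introduction

This paper concerns the conic feasibility problem
$$F:\quad Ax=0,\quad x\in C\setminus\{0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$ and $C$ is a regular cone with a $\vartheta$-logarithmically homogeneous self-concordant barrier. We assume throughout that $F$ has a solution in $\operatorname{int}C$.

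Fix $\bar s\in\operatorname{int}C^*$. Each interior point $\hat v$ of the convex body
$$H^\circ:=\{v\in\mathbb R^m:\bar s-A^Tv\in C^*\}$$
determines a vector $\hat s:=\bar s-A^T\hat v$, and the normalizations $\bar s^Tx=1$ and $\hat s^Tx=1$ of $F$ are projectively equivalent. Belloni and Freund [1] call this change a *projective pre-conditioner*. They showed that the symmetry of $\hat v$ in $H^\circ$ controls both the width of the feasible region and the work of an interior-point method.

Their main guarantee [1, Corollaries 1 and 2] takes $\hat v$ to be the mean of $4m\ln^2(1/\delta)$ independent uniform points of $H^\circ$. With probability at least $1-\delta$, the symmetry is then at least $1/(2m+3)$, the width is at least $1/((2m+4)\vartheta)$, and $F$ is solved in $\lceil9\sqrt\vartheta\ln(11\vartheta(2m+4))\rceil$ Newton steps.

After the preliminaries of Section 2, we show in Section 3 that $\vartheta$ can be removed from the logarithm in the step count. Section 4 contains our principal result, a nearly exact bound on the symmetry of a sample mean for every convex body and every sample size. Section 5 applies it to $F$, and shows that sampling from a lifted body also gains a factor of order $m$ in the width. Table 1 summarizes the outcome, and Section 6 discusses what remains open.

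| Guarantee | Random points | Symmetry | Width | Newton steps |
|---|---|---|---|---|
| Belloni and Freund [1] | $m$ | $1/m$ | $1/(m\vartheta)$ | $\sqrt\vartheta\,\ln(m\vartheta)$ |
| [1] combined with [2, 3] | $\ln^2m$ | $1/m$ | $1/(m\vartheta)$ | $\sqrt\vartheta\,\ln(m\vartheta)$ |
| Corollary 1(a), same body | $\ln m$ | $1/m$ | $1/(m\vartheta)$ | $\sqrt\vartheta\,\ln m$ |
| Corollary 1(b), lifted body | $\ln n$ | $1/m$ | $1/\vartheta$ | $\sqrt{\vartheta\ln m}$ |

**Table 1.** Orders of magnitude for $m\ge2$ and a fixed failure probability.

The closest later work is in convex geometry. The Gaussian comparison inequalities of Eldan and Lehec [4] and Bizeul and Klartag [3] become sharp when combined with the third-moment bound of Letwin [8]; see Bizeul [2, Theorems 1.2 and 1.4]. They imply that the mean of $M$ uniform points is at expected distance $O(\ln m/\sqrt M)$ from the centroid, in the gauge of the centered body. This gives the second row of Table 1.

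Such comparisons continue to be developed, see [18], and one with constant loss would give another proof that $O(\ln m)$ points suffice. It would not cover $M=o(\ln m)$. In that range a Gaussian vector with the mean and covariance of $\hat v$ typically falls outside the body, when the body is a simplex. For fixed $M\ge2$ we know of no earlier bound better than the order $m^{-2}$ that holds for a single point. Our proof uses no Gaussian comparison, and its constants are explicit.

For linear and semidefinite systems one can also replace the barrier by one whose parameter is nearly linear in $m$; see Lee and Sidford [7] and Song and Zhang [15]. For those cones this gives fewer iterations than Table 1 when $\vartheta$ is much larger than $m$. Here the cone is arbitrary and we keep the given barrier.

### 1.1. Notation

We write $C^*$ for the dual cone, $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\succeq$ for the semidefinite order. A *convex body* is a compact convex set with nonempty interior. Its support function is $\chi_S(u):=\max_{y\in S}u^Ty$. The letter $e$ denotes Euler's number.

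## 2. Behavioral Measures and Barrier Calculus

The following assumptions apply to every statement about $F$.

**Assumption 1.** *$C$ is a closed convex cone with nonempty interior that contains no line.*

**Assumption 2.** *$Ax=0$ for some $x\in\operatorname{int}C$.*

**Assumption 3.** $\operatorname{rank}A=m\ge1$.

Put $s(v):=\bar s-A^Tv$. If $x$ is an interior solution, then $x^Ts(v)$ does not depend on $v$. Hence $s(H^\circ)$ is bounded, and $H^\circ$ is a convex body.

### 2.1. Symmetry and Width

For a point $v$ of a convex body $S\subset\mathbb R^d$, define
$$\operatorname{sym}(v,S):=\max\{t\ge0: v-t(S-v)\subset S\},\qquad \rho(v,S):=\max\{t\ge0:v+t(S-S)\subset S\}.$$
Expressing both inclusions through support functions gives
$$\rho(v,S)=\min_{u\neq0}\frac{\chi_S(u)-u^Tv}{\chi_S(u)+\chi_S(-u)}=\frac{\operatorname{sym}(v,S)}{1+\operatorname{sym}(v,S)}.\tag{1}$$
Thus $\rho$ is concave in $v$, and $\rho\le\operatorname{sym}\le2\rho$. By the Minkowski–Radon theorem, some point of $S$ has $\rho\ge1/(d+1)$. On a simplex no point does better.

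Let $\hat v\in\operatorname{int}H^\circ$ and $\hat s=s(\hat v)$. The unit ball of the norm $\|\cdot\|_{\hat s}$ is the convex hull of the vectors $\pm y$ with $y\in C$ and $\hat s^Ty=1$. On $C$ this norm equals $\hat s^Tx$. With distances measured in this norm, the *width* of the pre-conditioned system is
$$\tau(\hat s):=\max_{Ax=0,\ x\in C\setminus\{0\}}\operatorname{reldist}(x),\qquad \operatorname{reldist}(x):=\frac{\operatorname{dist}(x,\partial C)}{\hat s^Tx}.$$
By [1, Theorem 3], $\operatorname{sym}(\hat v,H^\circ)$ equals the symmetry of $0$ in the image set $\{Ax:x\in C,\ \hat s^Tx=1\}$. Then [1, Theorem 1] reads
$$\rho(\hat v,H^\circ)/\vartheta\ \le\ \tau(\hat s)\ \le\ \rho(\hat v,H^\circ).\tag{2}$$
If $\sigma=\operatorname{sym}(\hat v,H^\circ)$ and $v\in H^\circ$, then $s(\hat v-\sigma(v-\hat v))=(1+\sigma)\hat s-\sigma s(v)$ lies in $C^*$. Therefore
$$\hat s-\rho(\hat v,H^\circ)\,s(v)\in C^*\quad\text{for all }v\in H^\circ.\tag{3}$$

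### 2.2. Barrier Calculus

Let $f$ be the barrier for $C$, and let $f^*(s):=-\inf_x\{s^Tx+f(x)\}$ be the conjugate barrier for $C^*$. For $v\in\operatorname{int}H^\circ$ put
$$\phi(v):=f^*(s(v)),\qquad x(v):=-\nabla f^*(s(v)),\qquad \Delta(v):=\phi(v)-\min\phi.$$
The minimum is attained at the analytic center $v^a$. We write $\|y\|_x:=\sqrt{y^T\nabla^2f(x)y}$.

*Remark 1.* With $s=s(v)$ and $x=x(v)$, the following facts are standard; see [12], [14] and [1, Remark 4].

(i) $x\in\operatorname{int}C$, $\ s^Tx=\vartheta$, $\ \nabla\phi(v)=Ax$, and $\nabla^2f^*(s)=\nabla^2f(x)^{-1}$.

(ii) $|s^Ty|\le\sqrt\vartheta\|y\|_x$ for all $y$, and $x+y\in C$ whenever $\|y\|_x\le1$.

(iii) $\|y\|_x\le s^Ty$ for $y\in C$, and $\sqrt{r^T\nabla^2f^*(s)r}\le r^Tx$ for $r\in C^*$.

(iv) $f^*(ts+r)\le f^*(s)-\vartheta\ln t$ for $t>0$ and $r\in C^*$.

(v) $\phi$ is self-concordant, it tends to $\infty$ at $\partial H^\circ$, and $e^{-\phi/\vartheta}$ is concave.

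From (i) we obtain
$$0\le s(u)^Tx(v)=\vartheta-\nabla\phi(v)^T(u-v)\quad\text{for all }u\in H^\circ.\tag{4}$$

## 3. A Bound on the Number of Newton Steps

We solve $F$ by following a central path from $\hat v$ to $v^a$, an approach that [1, Section 7.2] attributes to Nesterov. The method is Algorithm B of the Appendix, where the next theorem is proved. A *Newton step* means one evaluation of the first two derivatives of $f^*$ and one factorization of $\nabla^2\phi$.

**Theorem 1.** *Let $\hat v\in\operatorname{int}H^\circ$, $\sigma:=\operatorname{sym}(\hat v,H^\circ)$ and $\rho:=\rho(\hat v,H^\circ)$. Algorithm B computes $\tilde x\in\operatorname{int}C$ with $A\tilde x=0$. For every $a>0$, its number of Newton steps is at most*
$$2+9\sqrt{\big(\Delta(\hat v)+a\vartheta\big)\ln\Big(1+\frac1{a\sigma}\Big)}.\tag{5}$$
*In particular, it is at most $2+9\sqrt\vartheta\,\big(\tfrac12+\ln(1/\rho)\big)$. Under the norm $\|\cdot\|_{\hat s}$,*
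$$\operatorname{reldist}(\tilde x)\ge\frac{8\rho}{9\vartheta+\sqrt\vartheta}\ge\frac{\tau(\hat s)}{1.2\vartheta+0.2}.$$

The last quantity is the guarantee of [1, Theorem 2]. The step bound there is $\lceil9\sqrt\vartheta\ln(11\vartheta/\rho)\rceil$, which is larger for all $\vartheta$ and $\rho$.

## 4. The Sample Mean in a Convex Body and its Symmetry

For integers $d,M\ge1$ and $\delta\in(0,1)$, define
$$\alpha(d,M,\delta):=\frac1{12d}\cdot\frac{(\delta/d)^{1/M}}{\sqrt{1+\ln(d/\delta)/M}}.$$

**Theorem 2.** *Let $\hat v$ be the mean of $M\ge1$ independent uniform points of a convex body $S\subset\mathbb R^d$. With probability at least $1-\delta$,*
$$\operatorname{sym}(\hat v,S)\ge\rho(\hat v,S)\ge\alpha(d,M,\delta).$$
*If $M\ge\ln(d/\delta)$, the right-hand side is at least $1/(47d)$.*

The bound is nearly attained, even if the mean is replaced by the best convex combination of the points.

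**Proposition 1.** *Let $S\subset\mathbb R^d$ be a simplex and $\lambda>0$. With probability at least $\lambda/(1+\lambda)$, every $v$ in the convex hull of $M$ independent uniform points of $S$ satisfies*
$$\rho(v,S)\le\frac2d\Big(\frac\lambda d\Big)^{1/M}.$$

*Proof.* Call the right-hand side $r$. By (1), $\rho(v,S)$ is at most each barycentric coordinate of $v$, so we may assume $dr\le1$.

A given coordinate of a uniform point is at most $r$ with probability $1-(1-r)^d\ge dr/2$. Two given coordinates both exceed $r$ with probability $\max\{1-2r,0\}^d\le(1-r)^{2d}$. Hence the events that they are at most $r$ have nonpositive correlation.

Let $N$ count the coordinates that are at most $r$ at all $M$ points. Then $\mathbb EN\ge(d+1)(dr/2)^M\ge\lambda$ and $\mathbb EN^2\le\mathbb EN+(\mathbb EN)^2$. Therefore
$$\mathsf P(N\ge1)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac\lambda{1+\lambda}.$$
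A coordinate counted by $N$ is at most $r$ on the whole convex hull. □

For fixed $M$ and $\delta$, the worst-case symmetry is therefore $d^{-1-1/M}$, up to a factor $O(\sqrt{\ln d})$. Next take $\lambda=2\delta<1$ and $0<c<1$. Achieving $\rho\ge c/d$ on a simplex with probability $1-\delta$ requires
$$M\ge\frac{\ln(d/(2\delta))}{\ln(2/c)}.$$
These limits apply to $F$, since $H^\circ$ is a simplex when $C=\mathbb R^{m+1}_+$, $A=[I,-\mathbf 1]$ and $\bar s=\mathbf 1$.

### 4.1. Proof of Theorem 2

The proof rests on two lemmas. The first passes from a bound for each vector of a set to a bound for all of them at once. The loss is a factor of the dimension, however large the set is.

**Lemma 1.** *Let $v^1,\dots,v^M$ be independent random vectors. Let $Q_1,\dots,Q_M$ be identically distributed, bounded, positive definite random $d\times d$ matrices. Suppose that one of the following holds:*

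- *$p=1$, and $Q_i$ is a function of $v^i$;*
- *$p=2$, $M\ge2$, and $Q_i$ is a function of $(v^i,v^{i+1})$, with indices modulo $M$.*

*Let $D\subset\mathbb R^d$ and $\eta\in(0,1)$ satisfy*
$$\mathbb E\left[\frac{h^TQ_1^{-1}h}{1+h^TQ_1^{-1}h}\right]\le\eta\quad\text{for all }h\in D.\tag{6}$$
*Then, with probability at least $1-d(e\eta)^{M/p}$,*
$$u^Th\le\frac1M\sum_{i=1}^M\sqrt{u^TQ_iu}\quad\text{for all }h\in D\text{ and }u\in\mathbb R^d.\tag{7}$$

The second lemma supplies suitable matrices. For $z\in\operatorname{int}S$, let $L_z:=(S-z)\cap(z-S)$ be the centered Macbeath region [10], and put
$$Q(z):=\frac3{\operatorname{Vol}L_z}\int_{L_z}ww^T\,dw\ \succ\ 0.$$

**Lemma 2.** *(a) For all $z\in\operatorname{int}S$ and $u\in\mathbb R^d$, we have $\sqrt{u^TQ(z)u}\le\chi_S(u)-u^Tz$. In particular, $Q$ is bounded.*

*(b) Let $Z$ be the midpoint of two independent uniform points of $S$. Let $\alpha>0$ and $\kappa:=(4d\alpha)^{-2}$. Then $Q(Z)$ satisfies (6) with $D=\alpha(S-S)$ and $\eta=\ln(1+\kappa)/\kappa$.*

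**Proof of Theorem 2:** Write $\alpha=\alpha(d,M,\delta)$. First let $M=1$, and choose $v^*$ with $\rho(v^*,S)\ge1/(d+1)$. The set $(1-\delta/d)S+(\delta/d)v^*$ has probability $(1-\delta/d)^d\ge1-\delta$. On it, concavity gives $\rho\ge\delta/(d(d+1))\ge\alpha$.

Now let $M\ge2$. Put $q:=(\delta/d)^{1/M}$ and $\ell:=1+\ln(1/q)$, so that $\kappa=(4d\alpha)^{-2}=9\ell/q^2$. We have
$$\ln(1+\kappa)\le\ln10+\ln\ell+2(\ell-1)\le3\ell.$$
Hence $\eta:=\ln(1+\kappa)/\kappa\le q^2/3$, and $d(e\eta)^{M/2}\le dq^M=\delta$.

Let $v^1,\dots,v^M$ be the sample, and put $z^i:=(v^i+v^{i+1})/2$ with indices modulo $M$. The mean of the $z^i$ is $\hat v$. By Lemma 2, we may apply Lemma 1 to $Q_i=Q(z^i)$ with $p=2$. With probability at least $1-\delta$, all $h\in\alpha(S-S)$ and all $u$ then satisfy
$$u^Th\le\frac1M\sum_{i=1}^M\big(\chi_S(u)-u^Tz^i\big)=\chi_S(u)-u^T\hat v.$$
This says that $\hat v+\alpha(S-S)\subset S$. The last assertion of the theorem follows from $12\sqrt2\,e<47$. □

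The proof of Lemma 1 uses the following theorem of Lieb [9, Theorem 6 and Corollary 6.1]. For a fixed symmetric matrix $Y$, the function
$$(G_1,\dots,G_p)\mapsto\operatorname{tr}\exp\Big(Y+\frac1p\sum_{i=1}^p\ln G_i\Big)\tag{8}$$
is jointly concave on positive definite matrices. As in [17], this can be seen by writing it as
$$\max_{T\succ0}\Big\{\operatorname{tr}(TY)+\operatorname{tr}T-\frac1p\sum_{i=1}^p\operatorname{tr}T(\ln T-\ln G_i)\Big\}$$
and using the joint convexity of matrix relative entropy.

The use of Lieb's theorem for tail bounds is due to Tropp [16]. Our treatment of overlapping pairs follows the proof of Finner's inequality [5]. The normalization (9) below is akin to Maronna's equation for a scatter matrix [11].

**Proof of Lemma 1:** We first find $R\succ0$ such that
$$\mathbb E\,(R+Q_1)^{-1}=\eta R^{-1}.\tag{9}$$
The map $\mathcal T(R):=\eta\,[\mathbb E(R+Q_1)^{-1}]^{-1}$ is continuous and order-preserving on positive definite matrices. By dominated convergence, $\mathbb E\,\varepsilon(\varepsilon I+Q_1)^{-1}\to0$ as $\varepsilon\downarrow0$. So $\mathcal T(\varepsilon I)\succeq\varepsilon I$ for some $\varepsilon>0$. Choose $c$ with $Q_1\preceq cI$. For large $\Lambda\ge\varepsilon$ we have $\mathcal T(\Lambda I)\preceq\eta(\Lambda+c)I\preceq\Lambda I$. The iterates $\mathcal T^j(\varepsilon I)$ therefore increase and stay below $\Lambda I$. Their limit satisfies (9).

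Statements (6) and (7) are unchanged if $Q_i$, $h$ and $u$ are replaced by $R^{-1/2}Q_iR^{-1/2}$, $R^{-1/2}h$ and $R^{1/2}u$. We may thus assume $R=I$. The matrices $G_i:=(I+Q_i)^{-1}$ then satisfy $\mathbb EG_i=\eta I$.

Next we show that $|h|\le1$ on $D$. Let $0\ne h\in D$ and $b:=h^TQ_1^{-1}h>0$. By Cauchy–Schwarz, $Q_1\succeq hh^T/b$, so
$$h^TG_1h\le h^T(I+hh^T/b)^{-1}h=|h|^2\,\frac b{b+|h|^2}.$$
Taking expectations gives $\eta\le\mathbb E[b/(b+|h|^2)]$. If $|h|>1$, the right-hand side is strictly less than $\mathbb E[b/(b+1)]\le\eta$, a contradiction.

For $j=0,\dots,M$ define
$$G_i^{(j)}:=\mathbb E[G_i\mid v^1,\dots,v^j],\qquad \Phi_j:=\mathbb E\operatorname{tr}\exp\Big(\frac1p\sum_{i=1}^M\ln G_i^{(j)}\Big).$$
By independence, $G_i^{(j)}$ depends only on those arguments of $Q_i$ whose index is at most $j$. For $j\ge1$, the vector $v^j$ is an argument of exactly $p$ of the $Q_i$. Fix $v^1,\dots,v^{j-1}$ and collect the remaining terms of the sum in $Y$. Jensen's inequality for (8), applied in $v^j$, gives $\Phi_j\le\Phi_{j-1}$. Hence $\Phi_M\le\Phi_0=d\eta^{M/p}$.

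By Markov's inequality, with probability at least $1-d(e\eta)^{M/p}$,
$$\operatorname{tr}\exp\Big(\frac1p\sum_i\ln G_i\Big)\le e^{-M/p}.$$
On this event $\sum_i\ln(I+Q_i)\succeq MI$. For a unit vector $u$, concavity of the scalar logarithm and the inequality $\ln(1+t^2)\le t$ for $t\ge0$ give
$$M\le\sum_iu^T\ln(I+Q_i)\,u\le\sum_i\ln(1+u^TQ_iu)\le\sum_i\sqrt{u^TQ_iu}.$$
Since $u^Th\le1$ for $h\in D$, this proves (7). □

**Proof of Lemma 2:** (a) Let $W$ be uniform on $L_z$, let $u\neq0$, and put $c:=\chi_S(u)-u^Tz$. The variable $u^TW$ has an even logconcave density supported in $[-c,c]$. Its law is thus a mixture of uniform laws on symmetric subintervals, and its variance is at most $c^2/3$.

(b) Let $X,X'$ be the two points. Fix $h=y_1-y_2\ne0$ with $y_1,y_2\in S$; we verify (6) for $\alpha h$. For $x\in S$ put
$$a(x):=\max\{t:x+th\in S\},\qquad b(x):=\max\{t:x-th\in S\}.$$
Write $a,b$ for the values at $X$, and $a',b'$ for those at $X'$.

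Let $0\le r\le1$. On the set $S^r:=(1-r)S+ry_2\subset S$ we have $a(\cdot)\ge r$, because $S^r+rh=(1-r)S+ry_1\subset S$. The same argument applies to $b$. Since $1-(1-r)^d\le dr$,
$$\mathsf P(a<r)\le dr,\qquad\mathsf P(b<r)\le dr.\tag{10}$$

The chord length $c(\cdot):=a(\cdot)+b(\cdot)$ is constant along lines parallel to $h$. Regard it as a function on the projection $\Pi$ of $S$ onto $h^\perp$, with volume normalized so that $\Pi$ has volume one. We have $c\ge r$ on the projection of $S^r$, whose volume is $(1-r)^{d-1}$. It follows that
$$\int_\Pi c\ge\int_0^1(1-t)^{d-1}dt=\frac1d,\qquad \int_{\{c<r\}}c\le(d-1)r^2.$$
The projection of $X$ has density proportional to $c$. Therefore
$$\mathsf P(a+b<r)\le d^2r^2.\tag{11}$$
(For $d=1$ this holds because $c\ge1$.)

Put $W:=(X-X')/2$. Given $Z$, the vector $W$ is uniform on $L_Z$. Moreover, $W+th\in L_Z$ exactly when $X+th\in S$ and $X'-th\in S$. These values of $t$ form an interval of length
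$$\xi=\min\{a,b'\}+\min\{b,a'\}.$$
Thus $\xi$ is one of $a+b$, $\ a'+b'$, $\ a+a'$ and $b+b'$. We apply (11) to the first two sums, and (10) with independence to the last two. This gives $\mathsf P(\xi<r)\le4d^2r^2$. Hence $4d^2\xi^2$ stochastically dominates a uniform variable on $[0,1]$.

Given $Z$ and the line through $W$ parallel to $h$, the vector $W$ is uniform on a segment and has covariance $\xi^2hh^T/12$. Consequently
$$Q(Z)=3\,\mathbb E[WW^T\mid Z]\succeq\tfrac14\,\mathbb E[\xi^2\mid Z]\,hh^T.$$
So $B:=(\alpha h)^TQ(Z)^{-1}(\alpha h)$ satisfies $1/B\ge\mathbb E[\xi^2\mid Z]/(4\alpha^2)$. Since $t\mapsto1/(1+t)$ is convex and decreasing,
$$\mathbb E\,\frac B{1+B}\le\mathbb E\,\frac1{1+\xi^2/(4\alpha^2)}=\mathbb E\,\frac1{1+\kappa\cdot4d^2\xi^2}\le\int_0^1\frac{dt}{1+\kappa t}=\frac{\ln(1+\kappa)}\kappa.\qquad\square$$

## 5. Pre-conditioning $F$ with a Sample Mean

Theorem 2 applies directly to $H^\circ$. However, no sample size lifts the width of the resulting pre-conditioner above the order $1/(m\vartheta)$ in general.

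*Remark 2.* Let $C=\mathbb R_+^{m+N}$ with $N\ge m$ and $\vartheta=m+N$. Let $\bar s=\mathbf 1$ and $A=[I,-\mathbf 1,\dots,-\mathbf 1]$. Scale a solution $x$ so that its last $N$ coordinates sum to one. Then $\hat s^Tx=m+1$, while
$$\operatorname{dist}(x,\partial C)=\min_j\hat s_jx_j\le(1+\mathbf 1^T\hat v)/N.$$
The centroid of $H^\circ$ is $0$. For a mean of uniform points we therefore have $\mathbb E\,\tau(\hat s)\le1/(N(m+1))\le2/(m\vartheta)$.

We overcome this by letting the barrier influence the sample. Put $S_0:=H^\circ$, and for an integer $k\ge1$ put
$$S_k:=\operatorname{cl}\big\{(v,w)\in\operatorname{int}H^\circ\times\mathbb R^k:\ \|w\|_\infty\le e^{-\phi(v)/\vartheta}\big\}.$$
By Remark 1(v), this is a convex body of dimension $m+k$. Testing membership in its interior takes one membership test for $\operatorname{int}C^*$ and one value of $f^*$. The $v$-part of a uniform point of $S_k$ has density proportional to $e^{-k\phi(v)/\vartheta}$.

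**Lifted Pre-conditioning Method** (parameters $k\ge0$ and $M\ge1$)

**Step 1.** Draw $M$ independent uniform points of $S_k$, with $v$-parts $v^1,\dots,v^M$.

**Step 2.** Set $\hat v:=\frac1M\sum_iv^i$ and $\hat s:=\bar s-A^T\hat v$.

**Step 3.** Normalize $F$ by $\hat s^Tx=1$, and run Algorithm B from $\hat v$.

For $k=0$, Steps 1 and 2 produce the pre-conditioner of [1].

**Theorem 3.** *Under Assumptions 1–3, let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:*

*(i)* $\ \rho(\hat v,H^\circ)\ge\alpha(m+k,M,\delta)$;

*(ii) if $k\ge1$, then* $\ \displaystyle\tau(\hat s)\ge\frac{2k}{e\,(m+k)\,\vartheta}\Big(\frac\delta n\Big)^{1/M}$;

*(iii) if $k\ge1$, then* $\ \displaystyle\Delta(\hat v)\le\frac{2\vartheta}k\Big(m\ln2+\frac{\ln(1/\delta)}M\Big)$.

**Corollary 1.** *Under Assumptions 1–3, let $\delta\in(0,1)$, and let $J$ be the number of Newton steps in Step 3.*

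*(a) If $k=0$ and $M\ge\ln(m/\delta)$, then with probability at least $1-\delta$,*
$$\operatorname{sym}(\hat v,H^\circ)\ge\frac1{47m},\qquad\tau(\hat s)\ge\frac1{47m\vartheta},\qquad J\le2+9\sqrt\vartheta\,\ln(78m).$$

*(b) If $k=m$ and $M\ge\ln(6n/\delta)$, then with probability at least $1-\delta$,*
$$\operatorname{sym}(\hat v,H^\circ)\ge\frac1{94m},\qquad\tau(\hat s)\ge\frac1{8\vartheta},\qquad J\le2+19\sqrt{\vartheta\ln(94m)}.$$

*Proof.* Part (a) follows from Theorem 2, inequality (2) and Theorem 1, since $47\sqrt e<78$.

For (b), apply each part of Theorem 3 with $\delta/3$, and recall that $m\le n$. We obtain $\rho\ge1/(94m)$, $\ \tau(\hat s)\ge1/(e^2\vartheta)$ and $\Delta(\hat v)\le3.4\vartheta$. Now use (5) with $a=1$, noting that $1+1/\sigma=1/\rho$ and $9\sqrt{4.4}<19$. □

The orders of the symmetry and the width in (b) are both optimal in the worst case. A simplex has no point of symmetry above $1/m$. For $C=\mathbb R^n_+$ with $\vartheta=n$, every $\hat s$ has $\tau(\hat s)\le1/\vartheta$. The number of variables $n$ enters the sample size only through the width.

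### 5.1. Proof of Theorem 3

For $k\ge1$, put $\beta:=k/\vartheta$ and let $V$ have density proportional to $e^{-\beta\phi}$ on $\operatorname{int}H^\circ$. The following solution of $F$ will certify the width.

**Lemma 3.** *The mean $x^\circ:=\mathbb E\,x(V)$ exists and lies in $\operatorname{int}C$. It satisfies $Ax^\circ=0$ and $\bar s^Tx^\circ=(m+k)\vartheta/k$.*

**Proof of Theorem 3:** (i) Let $\hat z$ be the mean of the points of $S_k$, and let $\alpha=\alpha(m+k,M,\delta)$. By Theorem 2, $\hat z+\alpha(S_k-S_k)\subset S_k$ with probability at least $1-\delta$. Projecting onto the $v$-part gives $\hat v+\alpha(H^\circ-H^\circ)\subset H^\circ$.

(ii) We apply Lemma 1 in $\mathbb R^n$ with $p=1$. Put
$$t:=\frac2e\Big(\frac\delta n\Big)^{1/M},\qquad Q_i:=\nabla^2f(x(v^i)),\qquad D:=\{r\in C^*:r^Tx^\circ\le t\}.$$
The $Q_i$ are bounded by Remark 1(iii), because $H^\circ$ is compact and $C$ spans $\mathbb R^n$. Let $r\in D$ and $b:=r^TQ_1^{-1}r$. Remark 1(i) and (iii) give $\sqrt b\le r^Tx(v^1)$, and so
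$$\mathbb E\,\frac b{1+b}\le\frac12\,\mathbb E\sqrt b\le\frac12\,r^Tx^\circ\le\frac t2.$$
Thus (6) holds with $\eta=t/2$, and (7) fails with probability at most $n(et/2)^M=\delta$.

Assume (7), and let $y\in C$ with $\hat s^Ty=1$. For every $r\in D$, Remark 1(iii) yields
$$r^Ty\le\frac1M\sum_i\|y\|_{x(v^i)}\le\frac1M\sum_is(v^i)^Ty=1.$$
By scaling, $t\,r^Ty\le r^Tx^\circ$ for all $r\in C^*$, which means that $x^\circ-ty\in C$. Also $x^\circ+ty\in C$. Hence $C$ contains the $\hat s$-norm ball of radius $t$ about $x^\circ$. Since $\hat s^Tx^\circ=\bar s^Tx^\circ$, Lemma 3 gives $\tau(\hat s)\ge tk/((m+k)\vartheta)$.

(iii) This is a standard type of estimate for Gibbs densities; compare Kalai and Vempala [6]. Convexity gives $\Delta((v+v^a)/2)\le\Delta(v)/2$. Therefore
$$\int e^{-\beta\Delta(v)/2}\,dv\le\int e^{-\beta\Delta((v+v^a)/2)}\,dv\le2^m\int e^{-\beta\Delta(v)}\,dv,$$
where all integrals are over $\operatorname{int}H^\circ$. This says that $\mathbb E\,e^{\beta\Delta(V)/2}\le2^m$. By independence and Markov's inequality, with probability at least $1-\delta$,
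$$\frac\beta2\sum_i\Delta(v^i)\le Mm\ln2+\ln(1/\delta).$$
Finally, $\Delta(\hat v)\le\frac1M\sum_i\Delta(v^i)$ by convexity. □

**Proof of Lemma 3:** On each open chord of $\operatorname{int}H^\circ$, the function $g:=e^{-\beta\phi}$ is continuously differentiable and unimodal, and it tends to zero at both ends. Its variation on the chord is thus at most $2\max g$. Hence $\nabla g$ is integrable, and integration by parts along coordinate lines gives
$$\int\nabla g=0,\qquad\int v^T\nabla g=-m\int g.$$
Equivalently, $\mathbb E\,\nabla\phi(V)=0$ and $\mathbb E\,V^T\nabla\phi(V)=m/\beta$.

By (4) with $u=0$, we have $\|x(V)\|_{\bar s}=\bar s^Tx(V)=\vartheta+V^T\nabla\phi(V)$. So $x(V)$ is integrable, and $\bar s^Tx^\circ=\vartheta+m/\beta$. Moreover, $Ax^\circ=\mathbb E\,\nabla\phi(V)=0$. As a mean of interior points of $C$, the point $x^\circ$ is interior. □

## 6. Summary and Other Matters

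We have determined the worst-case symmetry of a mean of $M$ uniform points in dimension $m$, up to a factor $O(\sqrt{1+\ln(m/\delta)/M})$. As a result, the pre-conditioner of [1] needs only logarithmically many points. Sampling from a body of twice the dimension also gives a width of optimal order and fewer Newton steps.

### 6.1. Scope of the Guarantees

We have counted random points and Newton steps separately. As in [1], the cost of producing a point by a random walk depends on the shape of the body, so we claim no strongly polynomial algorithm for $F$. If the joint law of the points is within total variation distance $\varepsilon$ of the ideal one, each failure probability grows by at most $\varepsilon$.

Our constant $1/47$ in the symmetry is worse than the constant near $1/2$ that [1] obtains from its much larger sample.

### 6.2. An Open Question

The square root in Theorem 2 comes from the logarithm in the last integral of the proof of Lemma 2. It is bounded when $M\ge\ln(d/\delta)$. We do not know whether it can be removed for all $M$, or whether the simplex is exactly the worst body.

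## Appendix: A Dual Path-Following Algorithm and its Complexity Analysis

Write $\|g\|_v^*:=\sqrt{g^T\nabla^2\phi(v)^{-1}g}$. The algorithm is a standard short-step method for the path $\nabla\phi(v)=t\,\nabla\phi(\hat v)$, with $t$ decreasing from $1$ to $0$.

**Algorithm B**

**Step 1. (Initialize)** Set $v\leftarrow\hat v$, $t\leftarrow1$ and $g\leftarrow\nabla\phi(\hat v)$. If $g=0$, go to Step 4.

**Step 2. (Decrease $t$)** Set $t\leftarrow\max\{0,\ t-5/(36\|g\|_v^*)\}$.

**Step 3. (Re-center)** Set $v\leftarrow v-\nabla^2\phi(v)^{-1}(\nabla\phi(v)-tg)$. If $t>0$, go to Step 2.

**Step 4. (Recover a solution)** Return $\tilde x:=x(v)-\nabla^2f^*(s(v))\,A^T\,\nabla^2\phi(v)^{-1}\nabla\phi(v)$.

Each pass through Steps 2 and 3 is one Newton step, and so is Step 4. We use three facts about self-concordant functions with positive definite Hessian; see [12, Chapter 2] and [14].

- If the Newton decrement is $\lambda<1$, then the full Newton step stays in the domain, and the new decrement is at most $(\lambda/(1-\lambda))^2$.
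- Moving a local distance $r<1$ multiplies the local norm of any vector by at least $1-r$.
- The Fenchel conjugate is self-concordant.

Let $\phi^*$ be the Fenchel conjugate of $\phi$. It is finite on $\mathbb R^m$ because $H^\circ$ is bounded, and $\nabla^2\phi^*(\nabla\phi(v))=\nabla^2\phi(v)^{-1}$. Put $\psi(t):=\phi^*(tg)$. As in Nesterov and Nemirovski [13], we bound the number of steps by the length of the path, and the length by Cauchy–Schwarz.

**Proposition 2.** *Algorithm B takes at most $2+9\int_0^1\sqrt{\psi''(t)}\,dt$ Newton steps. At Step 4 we have $\|\nabla\phi(v)\|_v^*\le1/9$.*

*Proof.* The decrement $\|\nabla\phi(v)-tg\|_v^*$ is initially zero. If it is at most $1/9$ before Step 2, it is at most $1/9+5/36=1/4$ afterwards. Step 3 then returns it to at most $1/9$.

Consider a pass other than the last, starting from $(v,t)$. For $0\le r\le5/36$ put $t_r:=t-r/\|g\|_v^*$. In the local norm of $\phi^*$ at $\nabla\phi(v)$, the point $t_rg$ is at distance at most $1/9+r$. Hence $\sqrt{\psi''(t_r)}\ge(8/9-r)\|g\|_v^*$. The integral of $\sqrt{\psi''}$ over the interval covered by this pass is therefore at least
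$$\int_0^{5/36}\Big(\frac89-r\Big)dr=\frac{295}{2592}>\frac19.$$
The last pass and Step 4 account for two more steps. □

**Proposition 3.** *We have $\int_0^1t\,\psi''(t)\,dt=\Delta(\hat v)\le\vartheta\ln(1/\rho)$ and $\int_0^1\psi''(t)\,dt\le\vartheta/\sigma$.*

*Proof.* By conjugacy,
$$\psi(1)=g^T\hat v-\phi(\hat v),\quad\psi(0)=-\phi(v^a),\quad\psi'(1)=g^T\hat v,\quad\psi'(0)=g^Tv^a.$$
The first integral equals $\psi'(1)-\psi(1)+\psi(0)=\Delta(\hat v)$. By (3) with $v=v^a$ and Remark 1(iv), this is at most $\vartheta\ln(1/\rho)$.

The second integral equals $g^T(\hat v-v^a)$. Applying (4) at $\hat v$ with $u=\hat v+\sigma(\hat v-v^a)\in H^\circ$ bounds it by $\vartheta/\sigma$. □

**Proof of Theorem 1:** By Cauchy–Schwarz and Proposition 3,
$$\Big(\int_0^1\sqrt{\psi''}\,dt\Big)^2\le\int_0^1(t+a\sigma)\psi''\,dt\int_0^1\frac{dt}{t+a\sigma}\le\big(\Delta(\hat v)+a\vartheta\big)\ln\Big(1+\frac1{a\sigma}\Big).$$
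Together with Proposition 2, this proves (5). Now take $a=1$ and put $L:=\ln(1/\rho)=\ln(1+1/\sigma)$. The right-hand side is at most $\vartheta L(L+1)\le\vartheta(L+\frac12)^2$, which gives the second bound.

Let $v$ be the point at Step 4, and let $x=x(v)$. Since $\nabla^2\phi(v)=A\nabla^2f^*(s(v))A^T$, Remark 1(i) and Proposition 2 give
$$A\tilde x=0,\qquad\|\tilde x-x\|_x=\|\nabla\phi(v)\|_v^*\le\tfrac19.$$
If $y\in C$ and $\hat s^Ty=1$, then $\|y\|_x\le s(v)^Ty\le1/\rho$ by Remark 1(iii) and (3). By Remark 1(ii), the $\hat s$-norm ball of radius $8\rho/9$ about $\tilde x$ therefore lies in $C$. In particular, $\tilde x\in\operatorname{int}C$. Moreover,
$$\hat s^T\tilde x=s(v)^T\tilde x\le\vartheta+\sqrt\vartheta/9.$$
Hence $\operatorname{reldist}(\tilde x)\ge8\rho/(9\vartheta+\sqrt\vartheta)$. The final inequality of the theorem follows from (2) and $9\vartheta+\sqrt\vartheta\le8(1.2\vartheta+0.2)$. □
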